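\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\bs}{\operatorname{bs}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{\bfseries Estimation of compositions of functions of low local dimensionality by deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kohler, Krzy\.zak and Langer proved that a sparse sigmoidal network estimate has an error of order $(\log n)^3n^{-2p/(2p+d^*)}$ if the regression function is built from finitely many functions of $d^*$ coordinates, each restricted to a polytope. We extend this theorem to a much larger class. The local variables may be unknown nonlinear features, which are themselves of low local dimensionality. Neither the number of features nor the number of regions in which they are used has to be bounded. We determine the minimax rate of this class up to a constant factor, uniformly in the input dimension and in the number of features, and we show that a single adaptive least squares network estimate attains it. The rate shows an effect which does not occur in ordinary hierarchical composition models. For $\ell$ levels of smoothness $p>1$ and local dimension $d^*$, and a fixed sufficiently large input dimension, it is $n^{-2/(2+\gamma)}$. Here $\gamma=d^*/p$ if $d^*\le p$, whereas for $d^*>p$ the exponent $\gamma$ increases strictly with $\ell$ and tends to $(d^*-1)/(p-1)$. In the original model our bound reduces the logarithmic factor, removes it for conditionally sub-Gaussian responses, and replaces the exponential dependence on the number of facets by an additive linear term.
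\end{abstract}

\noindent{\itshape Keywords:} curse of dimensionality, deep neural networks, hierarchical composition, local dimensionality, minimax rate of convergence.

\section{Introduction}

\subsection{Nonparametric regression}
Let $I=[-1,1]$ and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $I^d\times\R$. From the last $n$ pairs we want to recover $m(x)=\EXP\{Y|X=x\}$. We judge an estimate $m_n$ by the expectation of
\[
\|m_n-m\|^2=\int|m_n(x)-m(x)|^2\,\PROB_X(dx),
\]
as in \cite{GKKW}. Other bounded designs are reduced to $I^d$ by rescaling. The distribution of $X$ need not have a density.

\subsection{Rate of convergence}
Smoothness is measured on the usual H\"older scale.

\begin{definition}
Let $p>0$ and let $q$ be the largest integer smaller than $p$. A function $g:I^D\to\R$ is \textbf{$(p,C)$-smooth} if it is $q$ times continuously differentiable and each partial derivative $h$ of order $q$ satisfies $|h(x)-h(z)|\le C\|x-z\|_2^{p-q}$ on $I^D$.
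\end{definition}

If nothing else is known about $m$, the best possible rate is $n^{-2p/(2p+d)}$ (Stone \cite{St82}).

\subsection{Curse of dimensionality}
This rate is of little use for large $d$. Neural networks do better for hierarchical composition models, in which $m$ is composed of smooth functions with few arguments each \cite{BK,SH,KL}. If all these functions have $d^*$ arguments and smoothness $p\ge1$, the rate is $n^{-2p/(2p+d^*)}$ up to logarithms, whatever the number of levels. In such a model every function uses the same arguments everywhere.

\subsection{Low local dimensionality}
Kohler, Krzy\.zak and Langer \cite{KKL} let the relevant variables change with the location. Outside a border of probability $O(1/n)$, their regression function is a sum of $K_2$ terms. Each term is a $(p,C)$-smooth function of $d^*$ coordinates times the indicator of a polytope with $K_1$ facets. Their Theorem 1 bounds the expected error of a sparse network estimate by a constant times
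\begin{equation}\label{old}
(\log n)^3\cdot2^{K_1}\cdot K_2\cdot n^{-2p/(2p+d^*)}.
\end{equation}
The local variables are coordinates of $x$, and each change of variables is paid for by a further polytope. To remove both restrictions, we start from a notion which does not refer to any partition.

\begin{definition}\label{dloc}
Let $t\in\N$. A function $g:I^D\to\R$ has \textbf{local dimension at most $t$} if $D\le t$, or if $g$ is continuously differentiable and at every point of $I^D$ at most $t$ of its first partial derivatives are nonzero.
\end{definition}

By continuity, a continuously differentiable $g$ has this property as soon as every point of some dense set has a neighborhood in which $g$ depends on at most $t$ variables. An example is $g(u,z)=\sum_k\phi_k(u)h_k(z^{(k)})$ with $u\in I^{t-1}$, smooth $h_k$, and arbitrarily many smooth $\phi_k$ with disjoint supports. Here $u$ decides which argument $z^{(k)}$ is consulted. As in hierarchical mixtures of experts \cite{JJ}, we now let the arguments be functions of the same kind.

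\begin{definition}\label{dmodel}
Let $\ell\in\N$ and $C\ge4$. For $l=1,\dots,\ell$ let $p_l>0$, $d_l\in\N$ and $D_l\in\{d_l,d_l+1,\dots\}\cup\{\infty\}$. Let $\M_0$ be the set of coordinate functions $x\mapsto x^{(j)}$ on $I^d$. The class $\M_l$ of \textbf{local composition models of level $l$} consists of all functions
\[
f(x)=g(f_1(x),\dots,f_D(x)),
\]
where $D\le D_l$ is finite, $f_1,\dots,f_D\in\M_{l-1}$, and $g:I^D\to I$ is $(p_l,C)$-smooth and has local dimension at most $d_l$.
\end{definition}

The choice $g(z)=z$ shows $\M_{l-1}\subseteq\M_l$. For $D_l=d_l$ we get ordinary composition models. Our main interest is in $D_l=\infty$. Finally, we allow jumps and abrupt transitions along polytopes as in \cite{KKL}.

\begin{definition}\label{dpiece}
Let $K_1\in\N_0$, $K_2,\kappa,d_0\in\N$, $0<\delta\le1$ and $\epsilon\ge0$. We call $m$ a \textbf{piecewise local composition model} with these parameters if there are $f_1,\dots,f_{K_2}\in\M_\ell$, vectors $a_{i,k}$ with $\|a_{i,k}\|_2\le1$ and at most $d_0$ nonzero entries, numbers $b_{i,k}$, and a set $G$ with $\PROB_X(G)\ge1-\epsilon$ such that the following holds. Put
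\[
P_k=\{x:a_{i,k}^Tx\le b_{i,k},\ 1\le i\le K_1\},\quad
P_k^\delta=\{x:a_{i,k}^Tx\le b_{i,k}+\delta,\ 1\le i\le K_1\}.
\]
Then every $x\in G$ lies in at most $\kappa$ of the sets $P_k$, lies in none of the sets $P_k^\delta\setminus P_k$, and satisfies
\[
m(x)=C\sum_{k=1}^{K_2}f_k(x)1_{P_k}(x).
\]
\end{definition}

For $K_1=0$ and $K_2=1$ this covers all $m$ with $m/C\in\M_\ell$. The model of \cite{KKL} is contained in the case $\ell=1$, $D_1=d_1=d^*$ (see Remark \ref{rold}).

\subsection{Main results}
We find the minimax rate for $\M_\ell$ for all values of $D_1,\dots,D_\ell$, and we show that a least squares estimate over sparse sigmoidal networks attains it without knowing any parameter of the model (Theorems \ref{tup} and \ref{tlow}). If the number of features is unrestricted and $\log(2d)\le n$, the rate is
\begin{equation}\label{new}
n^{-\frac{2}{2+\gamma_\ell}}+\Big(\frac{\log(2d)}{n}\Big)^{\frac{2}{2+\lambda_\ell}},
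\end{equation}
where $\gamma_0=\lambda_0=0$ and
\begin{equation}\label{rec}
\gamma_l=\max\Big\{\frac{d_l}{p_l},\ \gamma_{l-1},\ \frac{d_l-1+\gamma_{l-1}}{p_l}\Big\},\qquad
\lambda_l=\max\Big\{\lambda_{l-1},\ \frac{d_l-1+\lambda_{l-1}}{p_l}\Big\}.
\end{equation}
The constants do not depend on $d$. For $p_l\ge1$, the first two entries in the formula for $\gamma_l$ give the rule known from ordinary composition models: the hardest level determines the rate. The third entry is the price of choosing the features locally. It can exceed both others, so the composition can be strictly harder than each of its levels.

The main tool is an inequality for a smooth function $g$ of local dimension at most $t$. If $\omega_j$ is the largest change of $g$ caused by its $j$-th argument alone, then $\sum_{j:\omega_j>0}\omega_j^{(t-1)/p}$ is bounded independently of the number of arguments (Lemma \ref{linf}).

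\subsection{Discussion of related results}
The closest results are Theorem 1 of \cite{KKL} and the theorems on composition models of Schmidt-Hieber \cite{SH}, Kohler and Langer \cite{KL}, and Nagler and Langer \cite{NL}. In the latter the composition structure is fixed. Theorem \ref{tlow} shows that the rate for a fixed structure cannot in general hold uniformly in the number of features.

Imaizumi and Fukumizu \cite{IF} treat finitely many smooth pieces with curved boundaries, with rates that depend on $d$. Yang and Tokdar \cite{YT} give high-dimensional minimax rates for globally sparse and additive functions. Jeong and Ro\v{c}kov\'a \cite{JR} and Xu, Ghosh and Tan \cite{XGT} obtain rates that are optimal up to logarithms for tree methods and sparse functions on partitions into boxes. Their bounds depend on the number of boxes, and the local variables are coordinates.

For H\"older classes, \cite{NL} obtains $(\log n/n)^{2p/(2p+d)}$ with fully connected networks. Rates without a logarithm are known for spline-based networks \cite{LBS}, for univariate Lipschitz functions \cite{OB}, and for $p\le1$ with a specially designed activation function \cite{LSYZ}. We remove the logarithm with an idea of Yarotsky \cite{Ya}, who reuses a small stock of subnetworks on many intervals.

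Lachapelle et al.\ \cite{La} observed that, for twice continuously differentiable functions, partial derivatives with disjoint supports force additivity. Lemma \ref{lrigid} is a statement of this type for general $t$ and one derivative. It turns a single level into an interaction model in the sense of Stone \cite{St94}, but one with up to about $D^t$ terms. To remove the dependence on $D$ we borrow arguments from the theory of Boolean functions. Block sensitivity and maximal families of disjoint blocks are due to Nisan \cite{Ni}. The use of Markov's inequality and the counting of relevant variables are due to Nisan and Szegedy \cite{NS}; see also Tal \cite{Tal}. The elementary sigmoidal networks and the general design of the estimate come from \cite{KKL}.

\subsection{Notation}
We write $z_+=\max\{z,0\}$ and $T_\beta z=\max\{-\beta,\min\{z,\beta\}\}$. The function $F^{j\to w}$ is $F$ with its $j$-th argument replaced by $w$, regarded as a function on the same domain. The smallest number of supremum norm balls of radius $\eta$ which cover $\F$ is $\Nu(\eta,\F)$.

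The letters $c,c',c_0,\dots$ denote positive constants, and $c$ may change from one occurrence to the next. They depend only on $\ell$, $(p_l,d_l)_{1\le l\le\ell}$, $C$ and the activation function, and in the lemmas also on the parameters $p,t,b,B,L$ appearing there. They never depend on $n,d,d_0,D,D_l,K_1,K_2$ or $\kappa$. The symbol $\asymp$ means equality up to such constants.

\subsection{Outline}
Section \ref{s2} defines the estimate and Section \ref{s3} states the upper and lower bounds. The Supplement contains the proofs.

\section{Sparse neural network regression estimates}\label{s2}
A network with $k\ge1$ hidden layers and activation function $\sigma$ is a map
\[
A_k\circ\sigma\circ A_{k-1}\circ\dots\circ\sigma\circ A_0:I^d\to\R,
\]
where the $A_i$ are affine and $\sigma$ acts on each component. All coefficients of the $A_i$, including the constant terms, are called weights. Let $\F(L,W,V)$ be the set of networks
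\begin{itemize}
\item with at most $L$ hidden layers of at most $W$ neurons each,
\item with at most $W$ nonzero weights, all in $[-n^L,n^L]$,
\item for which $A_0$ depends on at most $V$ coordinates of $x$.
\end{itemize}
Let $n_l=\lceil n/2\rceil$. For $L,W,V\in\{1,\dots,n\}$ let $\tilde m_{L,W,V}$ minimize $\sum_{i=1}^{n_l}|Y_i-f(X_i)|^2$ over $\F(L,W,V)$. A minimizer exists by compactness, and we take a measurable version. The estimate $m_n$ is a function from
\begin{equation}\label{cand}
\big\{T_\beta\tilde m_{L,W,V}:\ L,W,V\in\{1,\dots,n\},\ \beta\in\{1,\dots,\lceil\log n\rceil\}\big\}
\end{equation}
with the smallest value of $\sum_{i=n_l+1}^n|Y_i-f(X_i)|^2$.

\section{Main result}\label{s3}
We use the same activation functions as \cite{KKL}. They include $\sigma(z)=1/(1+e^{-z})$.

\begin{definition}
A nondecreasing Lipschitz function $\sigma:\R\to[0,1]$ is \textbf{$2$-admissible} if it has three bounded continuous derivatives, if $\sigma'$ and $\sigma''$ are both nonzero at some point, and if $|\sigma(z)-1_{[0,\infty)}(z)|\le1/|z|$ for $z\ne0$.
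\end{definition}

The rate is described by a recursion. For $0<\eta\le1$ put $H_0(\eta)=\log(2d)$ and
\begin{equation}\label{H}
H_l(\eta)=\eta^{-d_l/p_l}+\sup_{1\le N\le\eta^{-1/p_l}}\min\{D_l,N^{d_l-1}\}\cdot H_{l-1}\big(\psi_l(\eta,N)\big),
\end{equation}
where $N$ is real, $\psi_l(\eta,N)=\eta N^{p_l-1}$ if $p_l\ge1$, and $\psi_l(\eta,N)=\eta^{1/p_l}$ if $p_l<1$. For $u>0$ put
\[
R(u)=\min\Big\{1,\ \inf_{0<\eta\le1}\big(\eta^2+u\cdot H_\ell(\eta)\big)\Big\}.
\]

\begin{theorem}\label{tup}
Let $\sigma$ be $2$-admissible and let $n\ge3$. Assume that $|m(X)|\le C$ almost surely and that $m$ is a piecewise local composition model with $\delta\ge n^{-C}$ and $K_2\le n^{1-1/C}$. Assume one of the following conditions and define $\nu$ accordingly:
\begin{itemize}
\item[(a)] $\EXP\{\exp(Y^2/C)\,|\,X\}\le C$ almost surely, and $\nu=n$;
\item[(b)] $\EXP\exp(Y^2/C)\le C$, and $\nu=n/\log n$.
\end{itemize}
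Then the estimate of Section \ref{s2} satisfies
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\le c\cdot\Big(\kappa^2R\Big(\frac{K_2}{\kappa^2\nu}\Big)+\frac{K_1K_2d_0\log(nd)}{\nu}+\epsilon\Big).
\]
\end{theorem}

\begin{theorem}\label{tlow}
Let $d\ge d_1+\dots+d_\ell+2$ and $1\le K_2\le n$. Let $X$ be uniform on $I^d$ and let $Y-m(X)$ be standard normal and independent of $X$. Then every estimate $\hat m_n$ satisfies
\[
\sup_m\EXP\int|\hat m_n(x)-m(x)|^2\,\PROB_X(dx)\ge c\cdot R(K_2/n).
\]
The supremum is over all piecewise local composition models with $|m|\le1$, $K_1=2$, $\kappa=d_0=1$, $\delta=n^{-2}$ and $\epsilon=1/n$. If $K_2=1$, it may be restricted to functions with $m/C\in\M_\ell$.
\end{theorem}

\begin{corollary}\label{cor}
Let $D_1=\dots=D_\ell=\infty$. Then, with the exponents \eqref{rec},
\begin{equation}\label{R}
R(u)\asymp\min\Big\{1,\ u^{\frac2{2+\gamma_\ell}}+(u\log(2d))^{\frac2{2+\lambda_\ell}}\Big\}.
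\end{equation}
In particular, let $n\ge3$, $d\ge d_1+\dots+d_\ell+2$ and $\log(2d)\le n$. Then \eqref{new} is the minimax rate over all distributions which satisfy (a) and $m/C\in\M_\ell$, and $m_n$ attains it.
\end{corollary}

\begin{proof}
For $a\ge0$ the expression $N^{d_l-1}\psi_l(\eta,N)^{-a}$ is a multiple of a power of $N$, so it is largest at an endpoint of $[1,\eta^{-1/p_l}]$. Both for $p_l\ge1$ and for $p_l<1$ the maximum equals $\max\{\eta^{-a},\eta^{-(d_l-1+a)/p_l}\}$. Induction gives $H_l(\eta)\asymp\eta^{-\gamma_l}+\eta^{-\lambda_l}\log(2d)$.

The lower bound in \eqref{R} now follows from $\eta^2+u\eta^{-a}\ge u^{2/(2+a)}$. For the upper bound take $\eta=\max\{u^{1/(2+\gamma_\ell)},(u\log(2d))^{1/(2+\lambda_\ell)}\}$ if this is at most one, and use $R\le1$ otherwise. The distributions in Theorem \ref{tlow} satisfy (a) because $C\ge4$, so the two theorems give the last assertion.
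\end{proof}

\begin{remark}
Let $p_l=p>1$ and $d_l=d^*$ for all $l$. Then $\lambda_\ell=\frac{d^*-1}{p-1}(1-p^{-\ell})$ and
\[
\gamma_\ell=\frac{d^*}{p}\quad\text{if }d^*\le p,\qquad
\gamma_\ell=\frac{d^*-1}{p-1}-\frac{d^*-p}{p-1}\cdot p^{-\ell}\quad\text{if }d^*>p.
\]
For $p=2$, $d^*=3$ and fixed large $d$, the rates for $\ell=1,2,3$ are $n^{-4/7}$, $n^{-8/15}$ and $n^{-16/31}$. Ordinary composition models have the rate $n^{-4/7}$ for every $\ell$. The function $m$ itself may depend on $3^\ell$ coordinates near a single point, yet the rate is always faster than $n^{-1/2}$.
\end{remark}

\begin{remark}\label{rold}
Assume the conditions of Theorem 1 in \cite{KKL} and rescale $X$ to $I^d$. Outside the border, the two sums which enclose $m$ there coincide. So for large enough $C$, Definition \ref{dpiece} holds with $\ell=1$, $D_1=d_1=d^*$, $d_0=d$, $\kappa\le K_2$, $\delta\ge n^{-C}$ and $\epsilon\le C/n$, and condition (b) holds as well. Since $H_1(\eta)\le\eta^{-d^*/p}+d^*\log(2d)$, Theorem \ref{tup} replaces \eqref{old}, for $K_2\le n^{1-1/C}$, by
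\[
\kappa^{\frac{2d^*}{2p+d^*}}\Big(\frac{K_2}{\nu}\Big)^{\frac{2p}{2p+d^*}}+\frac{K_1K_2d\log(nd)}{\nu}.
\]
For fixed $d,K_1,K_2$ the factor $(\log n)^3$ becomes $(\log n)^{2p/(2p+d^*)}$, and under (a) it disappears. For disjoint polytopes the leading term is sublinear in $K_2$. For $\kappa^2>K_2$ its prefactor exceeds $K_2$, but the constant in \eqref{old} is only asserted to be independent of $n$.
\end{remark}

\begin{remark}
We have $H_\ell(\eta)\ge\eta^{-d_\ell/p_\ell}+\log(2d)$. Hence, for the parameters of Theorem \ref{tlow} and $R(K_2/n)<1$, the first term in Theorem \ref{tup}(a) dominates, and the dependence on $K_2\le n^{1-1/C}$ is optimal too. We do not claim optimality of the dependence on $\kappa$, $K_1$ and $d_0$, or of the logarithm in case (b). As in \cite{KKL}, the result concerns exact least squares estimates and says nothing about the cost of computing them.
\end{remark}

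\noindent{\itshape Outline of the proof of Theorem \ref{tup}.}
A smooth function of local dimension $t$ has at most about $N^{t-1}$ arguments which can change its value by $N^{-p}$. For $p\ge1$, its slope in an argument with an effect of this size is at most about $N^{1-p}$. To reach accuracy $\eta$ we may therefore discard all arguments with $N>\eta^{-1/p}$ and approximate the others to accuracy $\eta N^{p-1}$. This is the origin of \eqref{H}. The outer function is approximated with $\eta^{-t/p}/\log(2/\eta)$ weights, however many arguments it has. The logarithm gained here cancels the one in the covering number of the network class.

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary material}\end{center}

\section{The structure of functions of low local dimension}
We use Markov's inequality for polynomials: if $P$ has degree at most $t$ and $|P|\le B$ on an interval of length $r$, then $|P'|\le2t^2B/r$ there.

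Let $F$ be a real function on a box, that is, a product of $D$ nondegenerate compact intervals. Given points $x,y$ of the box and $J\subseteq\{1,\dots,D\}$, let $z_J$ agree with $y$ in the coordinates in $J$ and with $x$ in the others. Put
\[
\Delta_SF(x,y)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}F(z_J).
\]
We say that $F$ has \emph{order at most $t$} if $\Delta_SF\equiv0$ whenever $|S|=t+1$. The same then holds for larger $S$, and M\"obius inversion gives
\begin{equation}\label{mob}
F(y)=\sum_{|S|\le t}\Delta_SF(x,y).
\end{equation}
So $F$ has order at most $t$ if and only if it is a sum of functions of at most $t$ variables each. This property is local: it holds on the box if it holds on a neighborhood of each point. Indeed, $\Delta_SF(x,y)$ is additive under subdivision of the rectangle with vertices $z_J$, $J\subseteq S$, and by compactness each cell of a fine subdivision lies in one of the neighborhoods.

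The \emph{block sensitivity} $\bs(F)$ is the largest $b$ for which there are a point $x$ and points $y_1,\dots,y_b$, differing from $x$ in pairwise disjoint sets of coordinates, with $F(y_i)\ne F(x)$ for all $i$. Directly from the definition,
\begin{equation}\label{bs}
\bs(F^{j\to w})\le\bs(F),\qquad\bs(F-\tilde F)\le\bs(F)+\bs(\tilde F).
\end{equation}

\begin{lemma}\label{lrigid}
If $g$ has local dimension at most $t$, then $g$ has order at most $t$ and $\bs(g)\le t^2$.
\end{lemma}

\begin{proof}
Call $F$ \emph{$t$-balanced} if $\varphi\circ F$ has order at most $t$ for every $\varphi:\R\to\R$. Taking indicator functions for $\varphi$, we get an equivalent condition: for all $x,y$ and $|S|=t+1$ there is a bijection $\pi$ from the even to the odd subsets of $S$ with
\begin{equation}\label{match}
F(z_J)=F(z_{\pi(J)})\quad\text{for all even }J\subseteq S.
\end{equation}
It suffices to test continuously differentiable $\varphi$ which vanish near zero, because on any finite set $\varphi-\varphi(0)$ agrees with such a function.

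In the \emph{first step} we show by induction on $t\ge0$ that a continuously differentiable $g$ on any box, with at most $t$ nonzero partial derivatives at each point, is $t$-balanced. For $t=0$ the function is constant. Let $t\ge1$. If $\varphi$ is continuously differentiable, then $\varphi\circ g$ satisfies the same assumption as $g$. It is therefore enough to prove that $g$ has order at most $t$.

Fix $S$ with $|S|=t+1$ and $j\in S$, and write points as $(u,x')$, where $u$ is the $j$-th coordinate. Fix $u_0$ and put $h(x')=\partial_jg(u_0,x')$. Suppose $h(x_0')\ne0$. Then $\partial_jg\ne0$ on a box $U\times Q$ which is a relative neighborhood of $(u_0,x_0')$. For $u\in U$, the function $g(u,\cdot)$ has at most $t-1$ nonzero partial derivatives at each point of $Q$, so it is $(t-1)$-balanced on $Q$.

Fix two points of $Q$ and a set of $t$ coordinates other than $j$. There are only finitely many bijections, so a single $\pi$ satisfies \eqref{match} for $g(u_k,\cdot)$ along a sequence $u_k\to u_0$ with $u_k\ne u_0$. By continuity it satisfies \eqref{match} for $g(u_0,\cdot)$. It then does so for the difference quotients and for their limit $h$. Thus $h$ is $(t-1)$-balanced on $Q$.

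Now let $\varphi$ vanish near zero. Near a point with $h\ne0$, the function $\varphi\circ h$ has order at most $t-1$, as just shown. Near a point with $h=0$ it vanishes, since $h$ is continuous. By locality it has order at most $t-1$ on the whole box. So $h$ is $(t-1)$-balanced there, and in particular it has order at most $t-1$. As $u_0$ was arbitrary,
\[
\Delta_Sg(x,y)=\int_{x^{(j)}}^{y^{(j)}}\Delta_{S\setminus\{j\}}[\partial_jg(u,\cdot)](x',y')\,du=0 .
\]
This completes the induction. In the other case of Definition \ref{dloc}, where $D\le t$, every function is $t$-balanced.

In the \emph{second step} we bound $\bs(g)$. Take $x,y_1,\dots,y_b$ as in its definition. Form a random point $Z$ from $x$ by carrying out each of the $b$ disjoint changes independently with probability $\theta$. The indicator of $\{g\ne g(x)\}$ is a sum of functions of at most $t$ variables. Hence $P(\theta)=\PROB\{g(Z)\ne g(x)\}$ is a polynomial of degree at most $t$. It maps $[0,1]$ into $[0,1]$, and $P(\theta)=b\theta+O(\theta^2)$. Markov's inequality for $P-1/2$ gives $b\le t^2$.
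\end{proof}

Fix $p>0$. Let $\Sm(B)$ be the set of $(p,B)$-smooth functions on $I$ which are bounded by $B$ in absolute value. Let $\A(t,b,B)$ be the set of continuous functions on some cube $I^D$ which have order at most $t$ and block sensitivity at most $b$, and whose restrictions to axis-parallel lines lie in $\Sm(B)$. By Lemma \ref{lrigid}, a $(p,C)$-smooth $g:I^D\to I$ of local dimension at most $t$ lies in $\A(t,t^2,C)$. For $F\in\A(t,b,B)$ with $t\ge1$ we have
\begin{equation}\label{closure}
F^{j\to w}\in\A(t,b,B),\qquad F^{j\to w}-F^{j\to w'}\in\A(t-1,2b,2B).
\end{equation}
This follows from \eqref{bs} and \eqref{mob}: in the difference, the summands without the $j$-th variable cancel and the others lose that variable. Moreover, for any numbers $w_j,w_j'\in I$ and every $x$,
\begin{equation}\label{sens}
\#\{j:F^{j\to w_j}(x)\ne F^{j\to w_j'}(x)\}\le b,
\end{equation}
because for each such $j$ one of the two values differs from $F(x)$.

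\begin{lemma}\label{lcomb}
Let $F\in\A(t,b,B)$, where $t\ge1$ in b) and c).

\noindent\textbf{a)} Let $E=E_1\times\dots\times E_D\subseteq I^D$ with $|E_j|\le k$ for all $j$. If $F\not\equiv0$ on $E$, then $F\ne0$ at no fewer than $k^{-t}|E|$ points of $E$.

\noindent\textbf{b)} For all $x,y\in I^D$ we have $|F(x)-F(y)|\le b2^{t-1}\max_j\|F^{j\to x^{(j)}}-F^{j\to y^{(j)}}\|_\infty$.

\noindent\textbf{c)} We can write $F=F(0)+\sum_{j\in U}F_j$ with $|U|\le bt$, where the restrictions of $F_j$ to axis-parallel lines lie in $\Sm(2B)$ and $F_j^{j\to w}\in\A(t-1,2b,2B)$ for all $w\in I$.
\end{lemma}

\begin{proof}
a) Take a largest $S$, possibly empty, with $\Delta_SF(x,y)\ne0$ for some $x,y\in E$. Then $|S|\le t$. By maximality this value is unchanged if a coordinate $x^{(j)}$, $j\notin S$, is varied within $E_j$. So every choice of the coordinates outside $S$ extends to a point of $E$ with $F\ne0$.

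b) Let $E=\prod_j\{x^{(j)},y^{(j)}\}$ and $G_j=F^{j\to x^{(j)}}-F^{j\to y^{(j)}}$. By a) and \eqref{closure}, each $G_j$ either vanishes on $E$ or is nonzero on a fraction at least $2^{-(t-1)}$ of $E$. By \eqref{sens} the latter happens for at most $b2^{t-1}$ indices. Now pass from $x$ to $y$ one coordinate at a time.

c) Call a set $J$ of at most $t$ coordinates sensitive if $F(y)\ne F(0)$ for some $y$ which vanishes outside $J$. A maximal family of pairwise disjoint sensitive sets has at most $b$ members. Let $U=\{j_1,\dots,j_r\}$ be its union, so that $r\le bt$ and every sensitive set meets $U$. If $y$ vanishes on $U$ and $x=0$, then $F(z_J)=F(0)$ for all $|J|\le t$, and \eqref{mob} gives $F(y)=F(0)$.

Put $G_0=F$, $G_i=G_{i-1}^{j_i\to0}$ and $F_{j_i}=G_{i-1}-G_i$. Then $G_r\equiv F(0)$, and \eqref{closure} yields the stated properties.
\end{proof}

The next lemma determines how accurately each argument of a function has to be known. Put $\bar p=\min\{p,1\}$.

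\begin{lemma}\label{linf}
Let $g:I^D\to I$ be $(p,C)$-smooth with local dimension at most $t$. Define $r_j\in[0,1]$ by
\[
2r_j^p=\max_{w,w'\in I}\|g^{j\to w}-g^{j\to w'}\|_\infty .
\]
Then for all $x,y\in I^D$
\begin{equation}\label{modulus}
|g(x)-g(y)|\le c\max_{j:r_j>0}r_j^p\min\big\{1,|x^{(j)}-y^{(j)}|/r_j\big\}^{\bar p},
\end{equation}
where an empty maximum is zero, and
\begin{equation}\label{packing}
\sum_{j:r_j>0}r_j^{t-1}\le c.
\end{equation}
\end{lemma}

\begin{proof}
If $0<r\le1$ and $u$ is $(p,2C)$-smooth on $I$ with $\|u\|_\infty\le2r^p$, then
\begin{equation}\label{uni}
|u(w)-u(w')|\le c\,r^p(|w-w'|/r)^{\bar p}.
\end{equation}
For $p\le1$ this is the definition of smoothness. For $p>1$, the Taylor polynomial of degree $q$ at $w$ is bounded by $cr^p$ on a subinterval of $I$ of length $r$ containing $w$. Markov's inequality gives $|u'(w)|\le cr^{p-1}$, and \eqref{uni} follows.

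Apply \eqref{uni} with $r=r_j$ to $u(w)=g^{j\to w}(z)-g^{j\to0}(z)$ for each $z\in I^D$. Together with Lemma \ref{lcomb} b) and the definition of $r_j$, this proves \eqref{modulus}.

For \eqref{packing}, let $r_j>0$ and choose $w_j,w_j'$ and $x_j\in I^D$ such that $G_j=g^{j\to w_j}-g^{j\to w_j'}$ satisfies $|G_j(x_j)|=\|G_j\|_\infty=2r_j^p$. By \eqref{closure}, $G_j\in\A(t-1,2t^2,2C)\subseteq\A(t,2t^2,2C)$. Lemma \ref{lcomb} b) and \eqref{uni}, applied to the restrictions of $G_j$ to lines, give
\[
|G_j(z)-G_j(x_j)|\le c\,r_j^p(\|z-x_j\|_\infty/r_j)^{\bar p}.
\]
Hence there is an integer $k\le c/r_j$ such that $G_j(z)\ne0$ whenever $\|z-x_j\|_\infty\le2/k$.

For $v\in[0,2/k)^D$ consider the grid $\prod_{i=1}^D\{-1+v^{(i)}+2s/k:s=0,\dots,k-1\}$. It contains such a point $z$. By Lemma \ref{lcomb} a), $G_j$ is nonzero on a fraction at least $k^{-(t-1)}$ of the grid. Averaging over $v$, we get for $Z$ uniform on $I^D$
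\[
\PROB\{G_j(Z)\ne0\}\ge k^{-(t-1)}\ge c'r_j^{t-1}.
\]
By \eqref{sens} these probabilities sum to at most $t^2$.
\end{proof}

\section{Approximation properties of neural networks}
We first build circuits and convert them to networks at the end. A \emph{circuit} is a finite acyclic graph with one output node. Each node applies one of the maps $z\mapsto z$, $z\mapsto z^2$, $z\mapsto z_+$ to an affine function of some input coordinates and earlier nodes. The coefficients are its weights. Its \emph{size} is the number of nodes plus the number of edges, and its \emph{depth} is the largest number of nodes on a path. A bare input coordinate counts as a circuit of size zero. The identities
\[
yz=\tfrac14\big((y+z)^2-(y-z)^2\big),\qquad T_\tau y=(y+\tau)_+-(y-\tau)_+-\tau\quad(\tau\ge0)
\]
show that products and truncations, also at a variable level $\tau$, have bounded size.

\begin{lemma}\label{lsim}
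Consider a circuit on $I^d$ with depth at most $L$, size $1\le W\le n$ and weights in $[-n^L,n^L]$. There is a network with activation function $\sigma$ which differs from it by at most $1/n$ on $I^d$ and uses no other input coordinates. It has at most $2L$ hidden layers, at most $cW$ neurons and nonzero weights, and weights in $[-n^c,n^c]$.
\end{lemma}

\begin{proof}
Lemmas 1 and 3 in the supplement of \cite{KKL} state the following for $a\ge1$ and $M\ge ca$. Each of $z$, $z^2$ and $z_+$ is approximated on $[-a,a]$ within $ca^3/M$ by a network with at most four neurons per layer and weights bounded by $cM^2$. The network has one hidden layer for $z$ and $z^2$, and two for $z_+$. Put an approximate identity in front of the first two. Then all three maps are approximated on $[-2a,2a]$ within any $\eta\le1$ with exactly two hidden layers and weights bounded by $(2a/\eta)^c$.

Delete the nodes which do not lead to the output. Insert identity nodes so that edges join only consecutive layers; this multiplies the size by at most $2L$. By induction over the layers, the arguments of all nodes are bounded by some $a=n^c$. Replace each node by its network with $\eta=(5an^{L+1})^{-L}$.

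The three maps are $4a$-Lipschitz on $[-2a,2a]$. So the largest error $e_i$ in layer $i$ satisfies $e_i\le\eta+4an^{L+1}e_{i-1}$, with $e_0=0$, provided $n^{L+1}e_{i-1}\le a$. Induction gives this condition and $e_i\le(5an^{L+1})^{i-1}\eta\le1/n$. Finally merge consecutive affine maps. Each node and each edge produces a bounded number of weights, each bounded by $n^c$.
\end{proof}

We need piecewise Lagrange interpolation. Divide $I$ into $N$ equal cells with midpoints $z_k$, and let $\bar q=\max\{q,1\}$. Let $\Pi_Nu=\sum_wu(w)\Lambda_w$ be the continuous function which is a polynomial of degree at most $\bar q$ on each cell and agrees with $u$ at $\bar qN+1$ equidistant nodes $w$ from $-1$ to $1$. On each cell at most $\bar q+1$ of the $\Lambda_w$ are nonzero, and they are fixed polynomials in $N(z-z_k)$. Since $\Pi_N$ reproduces Taylor polynomials, we have for $u\in\Sm(B)$
\begin{equation}\label{lag}
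\sum_w|\Lambda_w|\le c,\qquad\|u-\Pi_Nu\|_\infty\le cN^{-p},\qquad\Pi_Nu\text{ is $cN$-Lipschitz}.
\end{equation}
If $P_{w,k}$ is the polynomial which represents $\Lambda_w$ on cell $k$, then
\[
\Lambda_w(z)=\Lambda_w(-1)+\sum_k\big(P_{w,k}(T_1(N(z-z_k)))-P_{w,k}(-1)\big),
\]
and at most two terms are nonzero. So $\Lambda_w$ is a circuit of bounded size with weights bounded by $cN$.

\begin{lemma}\label{lone}
Let $u\in\Sm(B)$ and let $N\ge3$ be an integer. There is a circuit $\hat u$ with depth at most $c$, size at most $cN/\log N$ and weights bounded by $N^c$ such that $\|u-\hat u\|_\infty\le cN^{-p}$.
\end{lemma}

\begin{proof}
We adapt the construction of \cite{Ya}. Let $K,M\in\N$ and divide $I$ into $K$ equal cells. Let $\zeta:I\to I$ be a continuous function which maps each cell affinely onto $I$. Define $v_k:I\to\R$ by
\[
u-\Pi_Ku=K^{-p}\,v_k\circ\zeta\quad\text{on cell }k.
\]
Then $v_k(\pm1)=0$, and $v_k\in\Sm(c)$. Indeed, boundedness follows from \eqref{lag}. For $q\ge1$, subtracting a polynomial of degree $q$ does not change the H\"older constant of the $q$-th derivative. For $q=0$, the subtracted linear function has slope at most $B$ after rescaling.

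By \cite{KT}, $\log\Nu(\eta,\Sm(c))\le c'\eta^{-1/p}$ for $0<\eta\le1$. So at most $e^{c_0M}$ of the $v_k$ can be selected such that every $v_k$ is within $M^{-p}$ of a selected one. Apply $\Pi_M$ to the selected functions and call the resulting set $\Gamma$. By \eqref{lag}, for each $k$ there is $\phi_k\in\Gamma$ with $\|v_k-\phi_k\|_\infty\le cM^{-p}$. Every $\phi\in\Gamma$ vanishes at $\pm1$, so $|\phi(y)|\le c_1M(1-|y|)$.

Let $h_k$ be the tent function equal to $1-|\zeta|$ on cell $k$ and zero elsewhere. Put
\[
\tau_\phi=c_1M\sum_{k:\phi_k=\phi}h_k,\qquad
\hat u(z)=\Pi_Ku(z)+K^{-p}\sum_{\phi\in\Gamma}T_{\tau_\phi(z)}\phi(\zeta(z)).
\]
On cell $k$ the summand for $\phi_k$ equals $\phi_k(\zeta(z))$ and all others vanish. Hence $\|u-\hat u\|_\infty\le c(KM)^{-p}$.

The functions $\Pi_Ku$, $\zeta$ and all $\tau_\phi$ together have size at most $c(K+|\Gamma|)$, and each $\phi$ has size at most $cM$. So $\hat u$ has bounded depth and size at most $c(K+Me^{c_0M})$. Choose $M=\lceil(\log N)/(2c_0)\rceil$ and $K=\lceil N/M\rceil$.
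\end{proof}

\begin{lemma}\label{llayer}
Let $F\in\A(t,b,B)$ with $t\ge1$ and let $N\ge3$ be an integer. There is a circuit $\hat F$ with depth at most $c$, size at most $cN^t/\log N$ and weights bounded by $N^c$ such that $\|F-\hat F\|_\infty\le cN^{-p}$.
\end{lemma}

\begin{proof}
We use Lemma \ref{lcomb} c) and induction on $t$. If $t=1$, each $F_j^{j\to w}$ is constant. So $F_j$ depends only on the $j$-th variable, and Lemma \ref{lone} applies. If $t\ge2$, let $\hat F_{j,w}$ be the circuit for $F_j^{j\to w}\in\A(t-1,2b,2B)$ and put
\[
\hat F(x)=F(0)+\sum_{j\in U}\sum_w\Lambda_w(x^{(j)})\cdot\hat F_{j,w}(x).
\]
By \eqref{lag}, $\sum_w\Lambda_w(x^{(j)})F_j^{j\to w}(x)$ is within $cN^{-p}$ of $F_j(x)$, and replacing $F_j^{j\to w}$ by $\hat F_{j,w}$ changes it by at most $cN^{-p}$. There are at most $bt(\bar qN+1)$ summands, each of size at most $cN^{t-1}/\log N$.
\end{proof}

\begin{lemma}\label{ldeep}
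Let $0\le l\le\ell$, $f\in\M_l$ and $0<\eta\le1$. There is a circuit $\hat f:I^d\to I$ of depth at most $c$ with $\|f-\hat f\|_\infty\le c\eta$. Its size $W$ and its weights are bounded by $(2/\eta)^c$, and the number $V$ of input coordinates which it uses satisfies
\begin{equation}\label{cost}
W\log(2/\eta)+V\log(2d)\le c\cdot H_l(\eta).
\end{equation}
\end{lemma}

\begin{proof}
For $l=0$ take $\hat f=f$, with $W=0$ and $V=1$. Let $l\ge1$ and $f=g(f_1,\dots,f_D)$, and write $p=p_l$, $t=d_l$. With $r_j$ from Lemma \ref{linf} put
\[
J=\{j:r_j\ge\eta^{1/p}\},\qquad\eta_j=\psi_l(\eta,1/r_j)\quad(j\in J).
\]
Both for $p\ge1$ and for $p<1$ we have
\begin{equation}\label{etaj}
r_j^p(\eta_j/r_j)^{\bar p}=\eta,\qquad\eta^{1/\bar p}\le\eta_j\le\eta^{1/p}.
\end{equation}
For $j\in J$ let $\hat f_j$ be the circuit for $f_j$ and $\eta_j$ given by the induction hypothesis, with size $W_j$ and $V_j$ inputs. For $j\notin J$ put $\hat f_j=0$. Since $r_j^p<\eta$ for $j\notin J$, \eqref{modulus} and \eqref{etaj} give
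\[
\|g(f_1,\dots,f_D)-g(\hat f_1,\dots,\hat f_D)\|_\infty\le c\eta .
\]
Let $\hat g$ be the circuit of Lemma \ref{llayer} for $g$ with $N=\lceil3\eta^{-1/p}\rceil$. Put $\hat f=T_1\hat g(\hat f_1,\dots,\hat f_D)$, where each $\hat f_j$ is computed once. Then $\|f-\hat f\|_\infty\le c\eta$, the depth is bounded, and
\[
W\le\frac{c\,\eta^{-t/p}}{\log(2/\eta)}+\sum_{j\in J}W_j,\qquad V\le\sum_{j\in J}V_j .
\]
By \eqref{packing}, $|J|\le c\eta^{-(t-1)/p}$. With \eqref{etaj} this bounds $W$ and the weights by $(2/\eta)^c$.

By \eqref{etaj} we also have $\log(2/\eta)\le c\log(2/\eta_j)$. So the left side of \eqref{cost} is at most $c\eta^{-t/p}+c\sum_{j\in J}H_{l-1}(\eta_j)$. Taking $N=1/r_j$ in \eqref{H}, and then using $|J|\le D_l$ and \eqref{packing}, we obtain
\[
\sum_{j\in J}H_{l-1}(\eta_j)\le\sum_{j\in J}\frac{H_l(\eta)}{\min\{D_l,r_j^{-(t-1)}\}}
\le H_l(\eta)\sum_{j\in J}\Big(\frac1{D_l}+r_j^{t-1}\Big)\le c\,H_l(\eta).\qedhere
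\]
\end{proof}

\section{Proof of Theorem \ref{tup}}
The next two lemmas are standard in nature (cf.\ \cite{GKKW,BK,SH}). We prove them because we cannot afford an additional logarithm.

\begin{lemma}\label{lor}
Let $v,\beta\ge1$. Assume that almost surely $|m(X)|\le\beta$ and $\EXP\{e^{s(Y-m(X))}|X\}\le e^{vs^2/2}$ for all $s\in\R$. Let $\tilde m$ be a least squares estimate from $n$ observations over a uniformly bounded class $\F$, and let $\Nu=\Nu(1/n,\F)$. Then, with an absolute constant $c$,
\[
\EXP\|T_\beta\tilde m-m\|^2\le c\inf_{f\in\F}\|f-m\|^2+c\,(v+\beta^2)\frac{1+\log\Nu}{n}.
\]
\end{lemma}

\begin{proof}
Let $\xi_i=Y_i-m(X_i)$, and let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm. Let $h$ range over the centers of a minimal cover, and let $\tilde h$ be a center closest to $\tilde m$. By Jensen's inequality, variables with $\EXP e^{Z_h}\le1$ satisfy $\EXP\max_hZ_h\le\log\Nu$.

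We apply this first to $Z_h=\frac n{4v}\big(\langle\xi,h-m\rangle_n-\frac18\|h-m\|_n^2\big)$. For fixed $f\in\F$ we have $\|\tilde m-m\|_n^2\le\|f-m\|_n^2+2\langle\xi,\tilde m-f\rangle_n$. Since $\EXP\langle\xi,f-m\rangle_n=0$ and $\EXP\|\xi\|_n\le\sqrt v$, it follows that
\[
\EXP\|\tilde m-m\|_n^2\le\|f-m\|^2+\frac{2\sqrt v}n+\frac{8v\log\Nu}n+\frac14\EXP\|\tilde h-m\|_n^2 .
\]
With $\|\tilde h-m\|_n^2\le2\|\tilde m-m\|_n^2+2/n^2$ this gives
\[
\EXP\|\tilde h-m\|_n^2\le4\|f-m\|^2+cv(1+\log\Nu)/n .
\]

Next, a variable $U$ with values in $[0,1]$ satisfies $\EXP e^{-U}\le1-\EXP U/2\le e^{-\EXP U/2}$. So we may also take $Z_h=\frac n{4\beta^2}\big(\frac12\|T_\beta h-m\|^2-\|T_\beta h-m\|_n^2\big)$. As $|T_\beta h-m|\le|h-m|$, this yields
\[
\EXP\|T_\beta\tilde h-m\|^2\le2\EXP\|\tilde h-m\|_n^2+8\beta^2(\log\Nu)/n .
\]
Finally, $|T_\beta\tilde m-T_\beta\tilde h|\le1/n$.
\end{proof}

\begin{lemma}\label{lcov}
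For $1\le W,V\le n$ we have $\log\Nu(1/n,\F(L,W,V))\le V\log d+cW\log n$.
\end{lemma}

\begin{proof}
Pad the hidden layers to width $W$. There are at most $L$ choices for the number of layers and at most $d^V$ for a set containing the inputs used. There are then at most $((L+1)n(n+1))^W$ choices for a set of at most $W$ positions containing the nonzero weights.

Fix these choices, and let $c_\sigma\ge1$ be a Lipschitz constant of $\sigma$. All inputs and neuron outputs lie in $I$. If each weight is changed by at most $\eta$, the largest change $e_i$ in the output of $A_i$ satisfies $e_0\le W\eta$ and $e_i\le W\eta+Wn^Lc_\sigma e_{i-1}$. So the network changes by at most $n^c\eta$, and a grid of $n^{c'}$ values for each weight suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tup}]
Fix $0<\eta\le1$ and put
\[
\rho=\kappa^2\eta^2+\frac{K_2H_\ell(\eta)}\nu+\frac{K_1K_2d_0\log(nd)}\nu+\epsilon .
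\]
It suffices to show $\EXP\|m_n-m\|^2\le c\min\{1,\rho\}$. From $H_\ell(\eta)\ge\eta^{-d_\ell/p_\ell}$ and $\nu\le n$ we get $\rho\ge n^{-2p_\ell/(2p_\ell+d_\ell)}$. So terms of order $(\log n)^3/n$ can be absorbed. Since $|m_n|\le\lceil\log n\rceil$, we may also assume that $n$ exceeds a suitable constant, and in particular that $\log n\ge C$.

In the \emph{first step} we reduce to the noise condition of Lemma \ref{lor} with $v=cn/\nu$. If $\EXP e^{Z^2/\tau^2}\le2$, then $\EXP e^{s(Z-\EXP Z)}\le e^{c\tau^2s^2}$ for all $s$, with an absolute constant $c$ (\cite{Ve}, Proposition 2.5.2 and Lemma 2.6.8). By Jensen's inequality, $\EXP e^{Z^2/C}\le B$ with $B\ge2$ allows $\tau^2=C\log_2B$. This settles case (a).

In case (b) let $A=\{x:\EXP\{e^{Y^2/C}|X=x\}\le Cn^2\}$, so that $\PROB\{X\notin A\}\le n^{-2}$. Replace $Y$ by $m(X)$ when $X\notin A$. This keeps $\PROB_X$ and $m$, and the new pair satisfies the noise condition with $v=c\log n$. The sample changes with probability at most $1/n$, so the expected error changes by at most $c(\log n)^2/n$.

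In the \emph{second step} we treat the splitting of the sample. Condition on the first $n_l$ observations. Apply Lemma \ref{lor} to the remaining ones, with $\beta=\lceil\log n\rceil$ and the class \eqref{cand}, which has at most $n^4$ elements. Taking expectations gives
\begin{equation}\label{hold}
\EXP\|m_n-m\|^2\le c\min_{L,W,V,\beta}\EXP\|T_\beta\tilde m_{L,W,V}-m\|^2+c\frac{(\log n)^3}n .
\end{equation}
The choice $\beta=1$ shows that the right side is bounded. So we may assume that $\rho$ is below a small constant. Then $\eta\ge n^{-c}$ and $K_1d_0\le n$.

In the \emph{third step} we approximate $m$. Replacing $b_{i,k}$ by $T_{d_0+2}b_{i,k}$ changes neither $P_k\cap I^d$ nor $P_k^\delta\cap I^d$, so we assume $|b_{i,k}|\le d_0+2$. The function
\[
\chi_k(x)=\Big(1-\frac1\delta\sum_{i=1}^{K_1}(a_{i,k}^Tx-b_{i,k})_+\Big)_+
\]
equals one on $P_k$ and zero outside $P_k^\delta$. Let $\hat f_k$ be the circuit of Lemma \ref{ldeep} for $f_k$ and $\eta$, with size $W_k$ and $V_k$ inputs, and put
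\[
\Phi=T_C\Big(C\sum_{k=1}^{K_2}\chi_k\hat f_k\Big).
\]
On $G$ we have $\chi_k=1_{P_k}$ and hence $|\Phi-m|\le c\kappa\eta$ almost surely. Therefore
\[
\|\Phi-m\|^2\le c\kappa^2\eta^2+4C^2\epsilon\le c\rho.
\]
The circuit $\Phi$ has bounded depth and weights bounded by $n^c$. Its size $W$ and its number of inputs $V$ satisfy
\[
W\le c\sum_k(W_k+1)+cK_1K_2d_0,\qquad V\le\sum_kV_k+K_1K_2d_0 .
\]

In the \emph{fourth step} we show
\begin{equation}\label{budget}
W\log n+(V+1)\log(2d)\le c\nu\rho .
\end{equation}
By \eqref{cost} and $H_\ell\ge\log(2d)$, only $\sum_k(W_k+1)\log n$ has to be considered. Let $c_2>0$ be small. If $\eta\le n^{-c_2}$, then $\log n\le c\log(2/\eta)$. By \eqref{cost} and $\log(2/\eta)\le cH_\ell(\eta)$, the sum is then at most $cK_2H_\ell(\eta)$. If $\eta>n^{-c_2}$, we use $W_k+1\le(2/\eta)^{c_3}$, where $c_3$ does not depend on $c_2$. The sum is then at most
\[
cn^{1-1/C+c_2c_3}\log n\le c\,\frac{n^{1-2c_2}}{\log n}\le c\nu\eta^2,
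\]
provided $c_2(c_3+2)<1/C$. This proves \eqref{budget}.

Since $\rho$ is small and $\nu\le n$, \eqref{budget} and Lemma \ref{lsim} yield a network within $1/n$ of $\Phi$ in a class $\F(L,W',V+1)$, where $L$ is a constant, $W'\le cW$, and $L,W',V+1\le n$. Apply Lemma \ref{lor} to this class and the first $n_l$ observations, with $\beta=\lceil C\rceil$. By Lemma \ref{lcov} and \eqref{budget},
\[
\EXP\|T_\beta\tilde m_{L,W',V+1}-m\|^2\le c\rho+\frac c\nu\big(W\log n+(V+1)\log(2d)\big)\le c\rho .
\]
Inserting this in \eqref{hold} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{tlow}}
Here $\|\cdot\|$ refers to the uniform distribution. Reserve the last coordinate for the polytopes. Split the others into blocks $0,1,\dots,\ell$, where block $l\ge1$ has $d_l$ coordinates and block $0$ has the remaining $d'\ge1$. Then $\log(2d')\ge c\log(2d)$. We write $\varrho$ for the Hamming distance divided by the length of the words.

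A \emph{test family for $(l,\eta)$} is a family $f_\theta$, $\theta\in\{1,\dots,a\}^S$, with $a\ge2$ and $S\ge1$, of functions of the blocks $0,\dots,l$ such that
\begin{equation}\label{test}
\|f_\theta\|_\infty\le\eta,\qquad\|f_\theta-f_{\theta'}\|^2\ge c\eta^2\varrho(\theta,\theta'),\qquad S\log a\ge cH_l(\eta).
\end{equation}
For $l\ge1$ we also require $f_\theta\in\M_l$.

In the \emph{first step} we construct test families for all $l\le\ell$ and $0<\eta\le1$, by induction on $l$. For $l=0$ take $S=1$ and the $2d'$ functions $\pm\eta x^{(j)}$ with $j$ in block $0$.

Let $l\ge1$, $p=p_l$ and $t=d_l$. Fix a nonzero infinitely differentiable $\phi:I\to[0,1]$ with support in $(-1,1)$. For a cube $Q$ let $\phi_Q$ be the tensor product of copies of $\phi$, moved affinely to $Q$. In dimension zero there is one cube, and $\phi_Q=1$.

We will use the following observation. Let $M\ge1$ and consider a sum of smooth functions with disjoint supports. Suppose that each depends on at most $t$ variables and that its partial derivatives of order $i\le q+1$ are bounded by $c\tau M^{i-p}$. At most two summands contribute at two given points $x,z$. So the derivatives of order $q$ of the sum differ there by at most
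\[
c\tau\min\{M^{q-p},M^{q+1-p}\|x-z\|_2\}\le c\tau\|x-z\|_2^{p-q}.
\]
For a small constant $\tau\le1$, the sum is therefore $(p,C)$-smooth with values in $I$.

Suppose first that $\eta^{-t/p}\ge H_l(\eta)/2$. Let $u$ be the vector of coordinates in block $l$, and divide $I^t$ into $S=\lfloor\eta^{-1/p}\rfloor^t$ equal cubes. The functions $\tau\eta\sum_Q(-1)^{\theta_Q}\phi_Q(u)$, with $a=2$, satisfy \eqref{test}. They lie in $\M_l$ by the observation with $M=\eta^{-1/p}$.

Otherwise there is $N\in[1,\eta^{-1/p}]$ such that $\eta'=\psi_l(\eta,N)$ satisfies
\[
\min\{D_l,N^{t-1}\}H_{l-1}(\eta')\ge H_l(\eta)/2 .
\]
Put $M=N$ if $p\ge1$ and $M=\eta^{-1/p}$ if $p<1$. In both cases
\begin{equation}\label{M}
M\ge N,\qquad M\eta'\le1,\qquad M^{1-p}\eta'=\eta .
\end{equation}
Let $N'\le N$ be the largest integer such that $E=(N')^{t-1}$ is at most $D_l-t+1$. Since $D_l-t+1\ge D_l/t$, we have $E\ge c\min\{D_l,N^{t-1}\}$. Divide $I^{t-1}$ into $E$ equal cubes and put
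\[
g(u,z)=\tau M^{-p}\sum_Q\phi_Q(u)\sin(Mz^{(Q)}),\qquad u\in I^{t-1},\ z\in I^E .
\]
This function has at most $D_l$ arguments and is $(p,C)$-smooth by the observation. At any point only the derivatives with respect to $u$ and to one $z^{(Q)}$ can be nonzero, so its local dimension is at most $t$.

Let $(f_\theta)$ be a test family for $(l-1,\eta')$ with parameters $a$ and $S$, and let $u$ consist of $t-1$ coordinates of block $l$. For $\vartheta=(\theta_Q)_Q\in\{1,\dots,a\}^{ES}$ put
\[
F_\vartheta=g\big(u,(f_{\theta_Q})_Q\big).
\]
Then $F_\vartheta\in\M_l$. For $l=1$ we absorb the factors $\pm\eta'$ into $g$ here, which preserves its smoothness and its local dimension.

By \eqref{M}, $\|F_\vartheta\|_\infty\le\tau M^{1-p}\eta'\le\eta$. The $f_\theta$ do not depend on $u$, we have $\|\phi_Q\|^2=c/E$, and $|\sin y-\sin y'|\ge|y-y'|/2$ on $I$. Hence, again by \eqref{M},
\[
\|F_\vartheta-F_{\vartheta'}\|^2\ge\frac{cM^{2-2p}}E\sum_Q\|f_{\theta_Q}-f_{\theta_Q'}\|^2\ge c\eta^2\varrho(\vartheta,\vartheta').
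\]
Finally, $ES\log a\ge cEH_{l-1}(\eta')\ge cH_l(\eta)$. So $(F_\vartheta)$ is a test family for $(l,\eta)$.

In the \emph{second step} we define the regression functions. Put $\eta^2=R(K_2/n)/2$. The definition of $R$ gives $\eta^2+K_2H_\ell(\eta)/n\ge2\eta^2$, that is,
\begin{equation}\label{bal}
n\eta^2\le K_2H_\ell(\eta).
\end{equation}
Take a test family for $(\ell,\eta)$. Cut $I^d$ along the last coordinate into $K_2$ equal slabs $P_k$, and let $\tau'\le1$ be a small constant. For $\vartheta=(\theta_1,\dots,\theta_{K_2})$ put $m_\vartheta=\tau'f_{\theta_k}$ on $P_k$, with either choice on common faces.

We have $\tau'f_\theta/C\in\M_\ell$, and the points within $\delta=n^{-2}$ of a common face have probability at most $K_2\delta\le1/n$. So each $m_\vartheta$ belongs to the class in the theorem. Moreover,
\[
c(\tau'\eta)^2\varrho(\vartheta,\vartheta')\le\|m_\vartheta-m_{\vartheta'}\|^2\le4(\tau'\eta)^2 .
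\]

In the \emph{third step} we reduce to a testing problem. Let $S'=K_2S$. A $\varrho$-ball of radius $1/4$ in $\{1,\dots,a\}^{S'}$ has at most $e^{0.563S'}(a-1)^{S'/4}\le a^{7S'/8}$ elements. Greedy selection (the Gilbert--Varshamov argument) gives a set $\Theta$ with pairwise distances above $1/4$ and $\log|\Theta|\ge(S'\log a)/8$. In particular $|\Theta|\ge2$.

The Kullback--Leibler divergence between the laws of the sample under $m_\vartheta$ and $m_{\vartheta'}$ is $n\|m_\vartheta-m_{\vartheta'}\|^2/2\le2n(\tau'\eta)^2$. By \eqref{bal} and \eqref{test}, it is at most $\frac12\log|\Theta|$ if $\tau'$ is small enough.

Birg\'e's lemma (\cite{Ma}, Corollary 2.18) states the following. If $k\ge2$ probability measures $\PROB_i$ have pairwise divergences at most $K$, then any disjoint events $A_i$ satisfy
\[
\min_i\PROB_i(A_i)\le\max\Big\{\frac{2e}{2e+1},\frac K{\log k}\Big\}.
\]
Let $2r$ be the smallest distance between two of the functions $m_\vartheta$, $\vartheta\in\Theta$, so that $r^2\ge c\eta^2$. The events $\{\|\hat m_n-m_\vartheta\|<r\}$ are disjoint. Hence for some $\vartheta\in\Theta$
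\[
\EXP_\vartheta\|\hat m_n-m_\vartheta\|^2\ge\frac{r^2}{2e+1}\ge c\cdot R(K_2/n).
\]
This proves Theorem \ref{tlow}.\hfill$\Box$

\end{document}
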